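# The Price of Two Views: Inputs, Augmentations, and Optimal Pretraining Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised pretraining draws $n$ inputs and $m$ augmented views of each. Cabannes et al. (2023) bounded the excess risk of this stage for kernel models, and advised spending a fixed budget on two views per input. We prove minimax lower bounds for their problem, together with matching upper bounds for wide enough representations. For the contrastive loss, the optimal rate has three terms, of order $1/n$, $1/(nm)$ and $1/(nm^2)$, whose coefficients depend on both the augmentations and the architecture. For smooth kernels, the last term makes two views polynomially suboptimal. For the non-contrastive losses of the same family, two views are optimal.

## 1 Introduction

Joint-embedding self-supervised learning (SSL) compares augmented views of the same input. Its cost is mostly the number $N=nm$ of views that are processed, so one must choose between many inputs and many views. Two views is the default, although multi-crop training is widespread (Caron et al., 2020) and some experiments favor more views at equal compute (Shidani et al., 2024).

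Cabannes et al. (2023) give a framework in which this choice can be studied. The augmentations define an operator $T$, the architecture defines an operator $K$, and regularized contrastive pretraining recovers the positive part of $T-\lambda K^{-1}$. For $k$ features and a feature map bounded by $\kappa$, they bound the excess risk by order $k^2\kappa^4/(\lambda^2\sqrt n)$. A second bound scales as $(\sigma_X^2/n+\sigma_\xi^2/(nm))^{1/2}$, which motivates their two-view rule. A third, of order $1/n$, requires finite dimension and involves the condition number of $K$. We determine how far these guarantees can be improved.

We make four *contributions*.

1. For the contrastive loss, we show that the minimax excess risk is, after a transient regime,
$$\frac{\tau^2}{n}+\frac{\tau d}{nm}+\frac{k_*^2}{nm^2},\qquad k_*=\tau^{\frac{\alpha}{1+\alpha}}\,d^{\frac1{1+\alpha}}.$$
Here $\tau$ measures the augmentations, and $d$ and $\alpha<1$ measure the architecture. Empirical risk minimization attains this rate with no eigengap, condition number or source condition. The transient regime and the endpoint $\alpha=1$ are determined up to logarithms.
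2. We find the optimal numbers of views at a fixed budget. Every two-view procedure loses a factor $(d/\tau)^{(1-\alpha)/(1+\alpha)}$.
3. For the non-contrastive losses, we show that the minimax rate is $d(\tau+d/m)/n$, so the two-view rule is right for them.
4. Under the original assumption of a bounded kernel, we obtain the minimax rate $\kappa^4/(\lambda^2n)$ for wide representations. For narrow ones, $n^{-1/2}$ cannot be improved.

**Related work.** HaoChen et al. (2021) introduced the spectral contrastive loss and proved $n^{-1/2}$ bounds. Zhai et al. (2024) obtained $n^{-1/2}$ bounds with exact access to the augmentation law. Our $\tau$ is modeled on their augmentation complexity. Tinati and Tu (2026) derived exact downstream asymptotics for parametric models with an invertible Hessian, and exhibited gaps in the bounds of Cabannes et al. The benefit of several views was studied by Wang (2023) in a linear factor model, and by Shidani et al. (2024) and Agrawal et al. (2024) through variance reduction. To our knowledge, no earlier work gives minimax rates in $n$ and $m$ for the kernel pretraining loss.

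The closest statistical results concern covariance estimation for functional data. The three variance scales appear in Zhang and Wang (2016). Kernel estimators were analyzed by Cai and Yuan (2010), Wong and Zhang (2019), and Gupta and Sriperumbudur (2026). Yan and Yao (2026) proved a minimax rate involving $nm^2$ for smooth covariances. Our operator $T$ need not be smooth, and our coefficients come from its competition with $\lambda K^{-1}$. The upper bound builds on the trace-norm arguments of low-rank estimation (Koltchinskii et al., 2011).

## 2 Setup

Let $X$ be an input, and let $\xi,\xi'$ be views drawn independently given $X$. Let $\varphi$ be a feature map into a separable Hilbert space $\mathcal H$, with $\|\varphi\|\le\kappa$ and $\Sigma=\mathbb E[\varphi(\xi)\varphi(\xi)^\top]$. A representation of width $k$ is $\psi=\Theta\varphi$ with $\Theta\in\mathbb R^k\otimes\mathcal H$. For $\beta\in(0,1]$ and $\lambda>0$, the loss of Cabannes et al., shifted by the constant $k$, is
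$$\mathcal L(\Theta)=\beta\,\mathbb E\|\psi(\xi)-\psi(\xi')\|^2+\big\|\mathbb E[\psi(\xi)\psi(\xi)^\top]-I\big\|_2^2-k+2\lambda\|\Theta\|_2^2.\tag{1}$$
The case $\beta=1$ is the spectral contrastive loss. We call the cases $\beta<1$ non-contrastive.

Define $T$ on $L^2$ of the view distribution by $\langle f,Tg\rangle=\mathbb E[f(\xi)g(\xi')]$, and let $K$ be the integral operator of the kernel. Minimizers of (1) are built from the positive eigenvalues of
$$T_\lambda=(1-\beta)I+\beta T-\lambda K^{-1}.$$
Let $k_\lambda$ be the number of these eigenvalues. The excess risk is $\mathcal E(\Theta)=\mathcal L(\Theta)-\inf\mathcal L$, with the infimum taken over all widths. When $k\ge k_\lambda$, this is also the excess over the best representation of width $k$.

We observe views $\xi_{i1},\dots,\xi_{im}$ of independent inputs $X_1,\dots,X_n$, with $m\ge2$. An *estimator* is any function of these views. It may know $\varphi$ and $\lambda$, and may have any width.

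The empirical loss replaces the first expectation in (1) by the average over all pairs of distinct views of a common input. It replaces the second by the average over all views. We write $\hat\Theta_\gamma$ for a width-$k$ minimizer of this loss plus $\frac{2\gamma}{nm}\sum_{i,a}\|\psi(\xi_{ia})\|^2$. Thus $\hat\Theta_0$ is the plain empirical risk minimizer.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, unless a subscript indicates a dependence.

## 3 Measuring capacity

The first assumption concerns the architecture. It is a form of the embedding condition used in kernel regression (Fischer and Steinwart, 2020).

**Assumption 1** (Architecture). There are $d\ge1$ and $\alpha\in[0,1]$ such that, almost surely,
$$\varphi(\xi)^\top(\Sigma+\lambda/t)^{-1}\varphi(\xi)\le d\,t^\alpha\qquad\text{for all }t\in(0,1].$$

**Example 1.** Every bounded kernel satisfies Assumption 1 with $\alpha=1$ and $d=\kappa^2/\lambda$. A Sobolev kernel of order $\sigma>d_0/2$ on the $d_0$-dimensional torus, with uniformly distributed views, has $\alpha=d_0/(2\sigma)$ and $d$ of order $\lambda^{-\alpha}$. One-hot features on a finite set whose points have mass at least $1/d$ have $\alpha=0$.

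**Assumption 2** (Augmentations). There is $\tau\in[1,d]$ such that, almost surely,
$$\mathbb E[\varphi(\xi)\varphi(\xi)^\top\mid X]\preceq\tau(\Sigma+\lambda).$$

**Example 2.** Assumption 1 implies Assumption 2 with $\tau=d$. Stronger augmentations allow a smaller $\tau$: it suffices that the law of $\xi$ given $X$ have density at most $\tau$ with respect to the law of $\xi$. On the uniform hypercube, keeping a window of $h$ bits and resampling the others gives a density of at most $2^h$.

The two assumptions together limit how many features can be learned. Set
$$s_*=(\tau/d)^{1/(1+\alpha)},\qquad k_*=\tau/s_*=d\,s_*^\alpha .$$

**Lemma 1** (Number of features). *For $\beta=1$, Assumptions 1 and 2 imply $k_\lambda\le3k_*$.*

Informally, the $j$-th feature gains about $\tau/j$ from $T$ and pays about $(j/d)^{1/\alpha}$ to $\lambda K^{-1}$. These balance at $j=k_*$, where both equal $s_*$.

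## 4 A hard example

Our main lower bound uses a linear encoder and random masking. Fix powers of two $b$ and $r\le q$, a number $0<\eta\le r^{-1/2}$, and unknown signs $S\in\{\pm1\}^{b\times q\times r}$.

Inputs lie in $\mathbb R^p$, where $p=2bq$, and the coordinates are split into $b$ blocks. Each block has $q$ *free* coordinates and $q$ *anchor* coordinates. The anchors of a block form $r$ groups of equal size.

To draw an input, choose a block $c$ and signs $\epsilon\in\{\pm1\}^r$ uniformly. Write $\epsilon_i$ on every anchor in group $i$ of this block. On each of its free coordinates $a$, independently write a sign with mean
$$\tfrac12\sin\Big(\eta\sum_{i\le r}S_{cai}\,\epsilon_i\Big).$$
The other blocks are zero. A view keeps one uniformly chosen nonzero coordinate of the input and sets the rest to zero. The feature map is $\varphi(\xi)=\kappa\xi$, and we write $w=\lambda p/\kappa^2$.

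**Proposition 2.** *Let $\beta=1$ and $w\le1/(10r)$. For every $n$ and $m$, there is an $\eta$ such that every estimator satisfies*
$$\max_S\ \mathbb E\,\mathcal E\ \gtrsim\ \min\Big\{\frac br,\ \frac{b^2}{n}\Big(1+\frac qm\Big)\Big(1+\frac rm\Big)\Big\}.$$

An input is informative about $S_{cai}$ only if one view shows coordinate $a$ and other views say something about $\epsilon_i$. The information per input therefore grows quadratically in $m$ up to $m=r$, and then linearly up to $m=q$.

## 5 Convergence analysis

Below, the *minimax risk* is the smallest worst-case expected excess risk that an estimator can guarantee. The worst case is over feature maps and distributions satisfying Assumptions 1 and 2 and $\kappa^2/\lambda\le d^{2-\alpha}$. The last condition only controls a logarithm.

### 5.1 The contrastive loss

Define
$$\rho=\frac{\tau^2}n+\frac{\tau d}{nm}+\min\Big\{\frac{k_*^2}{nm^2},\ \tau\Big(\frac d{nm^2}\Big)^{\frac1{2-\alpha}}\Big\}.\tag{2}$$

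**Theorem 1** (Lower bound). *Let $\beta=1$, $\lambda>0$, $\alpha\in[0,1]$, $d\ge20$ and $1\le\tau\le d$. For all $n\ge1$ and $m\ge2$, the minimax risk is $\gtrsim\min\{\tau,\rho\}$. This remains true when the augmentation rule and the marginal law of the views are known.*

For $0<\alpha<1$, the same bound holds for one fixed kernel (Remark 6). To state the upper bound, let
$$\ell=\log\big(e\,nmd\,(1+\kappa^2/\lambda)\big),\qquad\Gamma=\min\Big\{\frac1{1-\alpha},\ 1+\log\frac d\tau\Big\}.$$

**Theorem 2** (Upper bound). *Let $\beta=1$ and $k\ge k_\lambda$, and let Assumptions 1 and 2 hold. There is a universal $c_0\in(0,1)$ with the following properties.*

*(i) If $\rho\le c_0\tau s_*/\ell^3$, then the minimum in (2) equals its first argument, and*
$$\mathbb E\,\mathcal E(\hat\Theta_0)\lesssim\frac{\tau^2}n+\frac{\tau d}{nm}+\Gamma\,\frac{k_*^2}{nm^2}.$$

*(ii) Otherwise, the choice $\gamma=\ell^3\rho/(c_0\tau)$ gives $\mathbb E\,\mathcal E(\hat\Theta_\gamma)\lesssim\min\{\tau,\ell^3\rho\}$.*

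For fixed $\alpha<1$, the two theorems match up to a constant in regime (i). They always match up to a factor $\ell^3$. Neither bound grows with $k$.

### 5.2 Non-contrastive losses and narrow representations

When $\beta<1$, the term $(1-\beta)I$ can keep on the order of $d$ features active, whatever the augmentations. This changes the rate.

**Theorem 3** (Non-contrastive losses). *Let $\beta\in(0,1)$, $d\ge32/(1-\beta)$ and $4\le\tau\le d$. If $(\tau+d/m)/n\le c_0/\ell$, then the minimax risk is*
$$\asymp_\beta\ \frac{\tau d}n+\frac{d^2}{nm}.$$
*It is attained by $\hat\Theta_0$ for every $k\ge k_\lambda$.*

Taking $\alpha=1$ and $\tau=d=\kappa^2/\lambda$ leaves no assumption other than $\|\varphi\|\le\kappa$. Theorems 1–3 then give the minimax rate $\kappa^4/(\lambda^2n)$ for each fixed $\beta\in(0,1]$ and every $m$, once $d$ and $n/(d\ell^3)$ exceed constants.

The condition $k\ge k_\lambda$ cannot be dropped. The obstruction is a small eigengap, as in principal component analysis (Reiß and Wahl, 2020).

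**Theorem 4** (Narrow representations). *Let $\beta=1$, $\mathcal H=\mathbb R^2$ and $\kappa^2=8\lambda$. For all $n$ and $m$, there are two distributions on a finite set, both with $\Sigma=4\lambda I$, such that the following holds. Every estimator of width one has, under one of them, an expected excess of at least $1/(46\sqrt n)$ over the best representation of width one.*

The $1/n$ bound in Theorem 3 of Cabannes et al. must therefore be read with the rank constraint relaxed, as it is in their proof.

## 6 Practical insights

*Choosing the number of views.* Fix $\beta=1$, $\alpha<1$ and a budget $N=nm$. In regime (i), the minimax risk is of order
$$\frac{\tau d}{N}\Big(\frac{m_-}{m}+1+\frac m{m_+}\Big),\qquad m_-=\Big(\frac d\tau\Big)^{\frac{1-\alpha}{1+\alpha}},\qquad m_+=\frac d\tau .$$

| Number of views | Limiting resource | Trading inputs for views |
|---|---|---|
| $m\ll m_-$ | pairs of views, $nm^2$ | helps |
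| $m_-\lesssim m\lesssim m_+$ | views, $nm$ | is neutral |
| $m\gg m_+$ | inputs, $n$ | hurts |

Two views lose a factor of order $m_-$. This factor grows with larger models, smoother kernels and stronger augmentations. For $\alpha=0$, the rate is $(\tau+d/m)^2/n$, and the only optimal order is $m\asymp d/\tau$.

*Reaching a moderate accuracy.* Consider a target excess risk $\varepsilon\tau$, with $\varepsilon\ge s_*$ and $\varepsilon$ below a small constant. Two views require $N\gtrsim d/\varepsilon^{2-\alpha}$. With $m\asymp d/\tau$, a budget of $d/\varepsilon$ suffices up to logarithms.

*When two views are enough.* The two-view rule is minimax optimal up to constants for each fixed $\beta<1$. For $\beta=1$ and $\alpha=1$, it is optimal up to logarithms. In both cases, one can still take $m\asymp d/\tau$ and reach the same rate with proportionally fewer inputs.

## 7 Conclusion

The ratio $d/\tau$ between the capacities of the architecture and of the augmentations governs how a pretraining budget should be spent. Two logarithmic gaps remain in our bounds: $\ell^3$ in the transient regime, and $1+\log(d/\tau)$ at $\alpha=1$. Our results concern the regularized pretraining risk, which is the quantity that enters the downstream guarantee of Cabannes et al. They do not give lower bounds for any particular downstream task.

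## A Geometry of the loss

The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$, and $\langle A,B\rangle=\operatorname{Tr}A^\top B$. Scalars stand for multiples of the identity. We take $\beta=1$ until Appendix D.

### A.1 Whitened coordinates

Let $z=(\Sigma+\lambda)^{-1/2}\varphi(\xi)$ and $\bar z=\mathbb E[z\mid X]$. Define
$$C=\mathbb E[zz^\top],\quad C_X=\mathbb E[zz^\top\mid X],\quad M=\mathbb E[\bar z\bar z^\top],\quad R=I-C=\lambda(\Sigma+\lambda)^{-1}.$$
The assumptions give $\|z\|^2\le d$ and $\bar z\bar z^\top\preceq C_X\preceq\tau$. Hence $\|\bar z\|^2\le\tau$, $\operatorname{Tr}M\le\tau$, $\operatorname{Tr}C\le d$ and $M\preceq C$.

Assumption 1 reads $z^\top(C+R/t)^{-1}z\le dt^\alpha$. Since $C+R/t\preceq2$ on the spectral subspace $\{R\le t\}$, we get
$$\|\mathbf 1_{R\le t}\,z\|^2\le2dt^\alpha .\tag{3}$$
This also holds trivially for $t>1$.

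Put $B=(\Sigma+\lambda)^{1/2}\Theta^\top\Theta(\Sigma+\lambda)^{1/2}$. The population and empirical objectives become
$$F(B)=\operatorname{Tr}(BCBC)-2\langle M-R,B\rangle,\qquad\hat F(B)=\operatorname{Tr}(B\hat CB\hat C)-2\langle\hat M-\gamma\hat C-R,B\rangle,$$
where
$$\hat C=\frac1{nm}\sum_{i,a}z_{ia}z_{ia}^\top,\qquad\hat M=\frac1{nm(m-1)}\sum_i\sum_{a\ne a'}z_{ia}z_{ia'}^\top .$$
The difference $\hat C-\hat M$ is the average of $\frac12(z_{ia}-z_{ia'})(z_{ia}-z_{ia'})^\top$, so $\hat M\preceq\hat C$. At each width, both objectives are coercive and weakly lower semicontinuous in $\Theta$, so they have minimizers. Let $\hat B$ correspond to $\hat\Theta_\gamma$.

### A.2 Size of the minimizers

**Lemma 3.** *Let $C'\succeq0$, $M'\preceq C'$ and $C'+R\succeq a>0$. Suppose that $B$ minimizes $\operatorname{Tr}(BC'BC')-2\langle M'-R,B\rangle$ among positive operators of rank at most $k$. Let a subscript $0$ denote compression to the range of $B$. Then*
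$$C_0'BC_0'=M_0'-R_0,\qquad C_0'\succeq a/2,\qquad\|B\|\le1/a .$$

*Proof.* Small symmetric perturbations supported on the range of $B$ are feasible, which gives the identity. Its left side is positive and its right side is at most $2C_0'-a$. Thus $C_0'\succeq a/2$, and $B\preceq2C_0'^{-1}-aC_0'^{-2}\preceq1/a$. ∎

Apply this to $F$ with $a=1$. At every width, the minimizer has rank at most $2\operatorname{Tr}C\le2d$. So some $B_*$ minimizes $F$ over all widths, and its rank is $k_\lambda$. The lemma gives
$$\|B_*\|\le1,\qquad\operatorname{Tr}B_*\le4\operatorname{Tr}M\le4\tau .$$
Let $G=CB_*C-M+R$. Optimality over the positive cone gives $G\succeq0$ and $GB_*=0$. From its definition, $R-M\preceq G\preceq I$.

*Proof of Lemma 1.* Let $U=M+(s_*-R)_+$. We have $(s_*-R)_+\preceq s_*C\,\mathbf 1_{R\le s_*}$. Taking expectations in (3) bounds the trace of this operator by $2ds_*^{1+\alpha}=2\tau$. Therefore
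$$\operatorname{Tr}U\le3\tau,\qquad s_*\preceq\max(R,s_*)\preceq G+U.\tag{4}$$
Since $G$ vanishes on the range of $B_*$, taking the trace over that range gives $s_*k_\lambda\le3\tau$. ∎

### A.3 Curvature

The objective is not strongly convex, but the regularizer compensates for this near the minimizer. Set
$$\Delta=\hat B-B_*,\qquad\mathcal D=\|\Delta\|_2^2+\langle G,\hat B\rangle,\qquad E=\hat M-M-(\hat CB_*\hat C-CB_*C).$$
Expanding $F$ around $B_*$ gives
$$\mathcal E(\hat\Theta_\gamma)=\operatorname{Tr}(\Delta C\Delta C)+2\langle G,\hat B\rangle\le2\mathcal D .$$

**Lemma 4.** *If $k\ge k_\lambda$, $0\le\gamma\le1$ and $\|\hat C-C\|\le1/4$, then*
$$\mathcal D+\gamma\operatorname{Tr}\hat B\le36\langle E,\Delta\rangle+180\gamma\tau .$$

*Proof.* Expanding $\hat F(\hat B)\le\hat F(B_*)$ gives
$$\operatorname{Tr}(\Delta\hat C\Delta\hat C)+2\langle G,\hat B\rangle+2\gamma\langle\hat C,\hat B\rangle\le2\langle E,\Delta\rangle+2\gamma\langle\hat C,B_*\rangle.\tag{5}$$
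The last term is at most $10\gamma\tau$.

Lemma 3 with $a=3/4$ gives $\|\hat B\|\le4/3$. Since $G\succeq R-C=I-2C$, we have $G+2\hat C\succeq1/2$. Also $\Delta G\Delta=\hat BG\hat B$ and $\|G+4\hat C\|\le6$. Hence
$$\begin{aligned}\tfrac14\|\Delta\|_2^2&\le\operatorname{Tr}\big(\Delta(G+2\hat C)\Delta(G+2\hat C)\big)\\&=4\operatorname{Tr}(\Delta\hat C\Delta\hat C)+\operatorname{Tr}\big(\hat BG\hat B(G+4\hat C)\big)\\&\le4\operatorname{Tr}(\Delta\hat C\Delta\hat C)+8\langle G,\hat B\rangle .\end{aligned}$$
Moreover, $\operatorname{Tr}\hat B\le2\langle G,\hat B\rangle+4\langle\hat C,\hat B\rangle$. So $\mathcal D+\gamma\operatorname{Tr}\hat B$ is at most 18 times the left side of (5). ∎

We also need a bound that holds on every sample. From $\hat F(\hat B)\le0$,
$$2\langle R,\hat B\rangle\le2\langle\hat C,\hat B\rangle-\operatorname{Tr}(\hat B\hat C\hat B\hat C)\le\operatorname{rank}\hat C\le nm .$$
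We have $C\preceq(\kappa^2/\lambda)R$ and $-F(B_*)=\operatorname{Tr}(B_*CB_*C)\le\operatorname{Tr}B_*$. Thus
$$\mathcal E(\hat\Theta_\gamma)\le\langle C,\hat B\rangle^2+2\langle R,\hat B\rangle+\operatorname{Tr}B_*\lesssim e^{2\ell}.\tag{6}$$

## B Upper bound on the excess risk

### B.1 Concentration tools

We use two standard inequalities, for $u\ge1$.

*Operator Bernstein* (Tropp, 2015, Theorem 7.7.1, applied to finite-dimensional compressions). Let $Z_i$ be independent, centered and self-adjoint, with $\|Z_i\|\le L$. Suppose that $\sum_i\mathbb EZ_i^2$ has norm at most $\nu$ and trace at most $\nu d$. Then $\|\sum_iZ_i\|\lesssim\sqrt{\nu u}+Lu$ with probability at least $1-16de^{-u}$.

*Vector Hoeffding* (Pinelis, 1994, Theorem 3.5). Let $y_1,\dots,y_m$ be independent centered vectors in a Hilbert space, with $\|y_a\|\le L$. Then $\|\sum_ay_a\|^2\le2mL^2u$ with probability at least $1-2e^{-u}$.

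### B.2 Decomposing the noise

Let $s=\max\{s_*,\ \ell^3\rho/(c_0\tau)\}$. Then
$$\frac\tau n+\frac d{nm}+\frac{ds^{\alpha-1}}{nm^2}\le\frac\rho\tau\le\frac{c_0s}{\ell^3}.\tag{7}$$
Indeed, if the minimum in (2) is its first argument, use $s\ge s_*$ and $k_*^2=\tau ds_*^{\alpha-1}$. Otherwise, use $s\ge(d/(nm^2))^{1/(2-\alpha)}$.

Put $v=\Gamma ds^{\alpha-1}/(nm^2)$. The hidden constants in the next lemma do not depend on $c_0$.

**Lemma 5.** *Suppose that $s\le1$ and that $c_0$ is small enough. There are a deterministic operator $V$ with $s\preceq V\preceq2\max(R,s)$, a decomposition*
$$E=E_1+V^{1/2}Y+Y^\top V^{1/2},$$
*and an event $\Omega$ with $\mathbb P(\Omega^c)\lesssim e^{-4\ell}$, such that:*

*(a) $\mathbb E[\|E_1\|_2^2\mathbf 1_\Omega]\lesssim\tau(\tau+d/m)/n$.*

*(b) $\|\mathbb E[Y^\top Y]\|+\|\mathbb E[YY^\top]\|\lesssim v$.*

*(c) On $\Omega$, we have $\|\hat C-C\|\le1/4$, $\|Y\|^2\lesssim c_0s$ and $\|Y\|^4/s\lesssim v+d/(nm)$.*

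*Proof.* Take $u=6\ell$.

*The covariance.* Write
$$\hat C-C=\frac1n\sum_i(C_{X_i}-C)+\frac1{nm}\sum_{i,a}(z_{ia}z_{ia}^\top-C_{X_i}).$$
The first sum has terms of norm at most $\tau/n$ and variance at most $\tau C/n$. Given the inputs, the second has independent centered terms of norm at most $d/(nm)$, and variance at most $\frac d{nm}\cdot\frac1n\sum_iC_{X_i}$. Hence
$$\mathbb E(\hat C-C)^2\preceq\frac{\tau+d/m}n\,C.\tag{8}$$
Apply Bernstein's inequality to the first sum, and then conditionally to the second. Since $(\tau+d/m)/n\le c_0/\ell$, we get $\|\hat C-C\|\le1/4$ outside an event of probability $32de^{-u}$.

*First-order terms.* Let $y_{ia}=z_{ia}-\bar z_i$ and $\bar y_i=\frac1m\sum_ay_{ia}$. Define
$$W_i=\frac1{m(m-1)}\sum_{a\ne a'}y_{ia}y_{ia'}^\top,\qquad E_2=\frac1n\sum_iW_i,\qquad E_1=E-E_2 .$$
Then
$$E_1=\frac1n\sum_i\big(\bar z_i\bar z_i^\top-M+\bar z_i\bar y_i^\top+\bar y_i\bar z_i^\top\big)-(\hat C-C)B_*\hat C-CB_*(\hat C-C).$$
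The summands are independent and centered, with $\|\bar z_i\|^2\le\tau$ and $\mathbb E\|\bar y_i\|^2\le d/m$. So their average has mean squared Hilbert–Schmidt norm $\lesssim\tau(\tau+d/m)/n$. By (8), $\mathbb E\|(\hat C-C)B_*\|_2^2\le4\tau(\tau+d/m)/n$. This proves (a) for any event on which $\|\hat C\|\le5/4$.

*The pair term.* For $0\le j\le J=\lceil\log_2(1/s)\rceil$, set
$$t_j=2^js,\qquad P_j=\mathbf 1_{R\le t_j},\qquad Q_j=P_j-P_{j-1},\qquad H_j=P_jE_2P_j,$$
with $P_{-1}=0$. Note that $P_J=I$. Define
$$V=\sum_jt_jQ_j,\qquad Y=\sum_jt_j^{-1/2}\,Q_jH_j\big(P_{j-1}+\tfrac12Q_j\big).$$
Comparing blocks shows that $V^{1/2}Y+Y^\top V^{1/2}=E_2$. The bounds on $V$ are immediate.

By (3), $\|P_jy_{ia}\|^2\le8dt_j^\alpha$. In the square of $P_jW_iP_j$, products from distinct unordered pairs have conditional mean zero, because some index occurs only once. For the remaining products, use $(A+A^\top)^2\preceq2(AA^\top+A^\top A)$ and $P_j\mathbb E[y_{ia}y_{ia}^\top]P_j\preceq C$. This gives
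$$\mathbb EH_j^2\preceq\nu_jC,\qquad\nu_j=\frac{32\,dt_j^\alpha}{nm^2},\qquad\sum_j\frac{\nu_j}{t_j}\lesssim v.\tag{9}$$
The last bound holds because $\sum_{j\le J}2^{-(1-\alpha)j}\lesssim\Gamma$.

The $Q_j$ have orthogonal ranges, so every vector $x$ satisfies
$$\|Yx\|^2\le\sum_jt_j^{-1}\big\|H_j(P_{j-1}+\tfrac12Q_j)x\big\|^2.\tag{10}$$
With (9), this gives $\mathbb E\|Yx\|^2\lesssim v\|x\|^2$. By the Minkowski and Cauchy–Schwarz inequalities,
$$(\mathbb E\|Y^\top x\|^2)^{1/2}\le\sum_j(\nu_j/t_j)^{1/2}\|Q_jx\|\lesssim\sqrt v\,\|x\| .$$
This proves (b).

*The operator norm.* Since $\|y_{ia}\|^2\le4d$, the event $\|\sum_ay_{ia}\|^2\le8mdu$ has probability at least $1-2e^{-u}$. The operator $m(m-1)W_i$ is the difference of $(\sum_ay_{ia})(\sum_ay_{ia})^\top$ and $\sum_ay_{ia}y_{ia}^\top$. So on this event, $\|W_i\|\le16du/m$.

Let $W_i'$ equal $W_i$ on this event and zero elsewhere. As $\|W_i\|\le4d$ always, $\|\mathbb EW_i'\|\le8de^{-u}\lesssim d/(nm)$. Truncating and centering do not increase the variance bound in (9). Apply Bernstein's inequality to $P_j(W_i'-\mathbb EW_i')P_j/n$ for each $j$. Outside an event of probability $(2n+16d(J+1))e^{-u}$,
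$$\|H_j\|\lesssim\sqrt{\nu_j\ell}+\frac{d\ell^2}{nm}\qquad\text{for all }j.$$
Let $\Omega$ be the event on which these bounds and $\|\hat C-C\|\le1/4$ hold. Since $J+1\le2d$, we have $\mathbb P(\Omega^c)\lesssim e^{-4\ell}$.

Put $\theta=d/(snm)$. On $\Omega$, (10) yields $\|Y\|^2\lesssim v\ell+s\theta^2\ell^4$. From (7) and $\Gamma\le\ell$, we have $v\ell^2\le c_0s$ and $\theta\ell^3\le c_0$. Therefore $\|Y\|^2\lesssim c_0s$, and
$$\frac{\|Y\|^4}s\lesssim v\cdot\frac{v\ell^2}s+s\theta\cdot\theta^3\ell^8\le v+\frac d{nm}.\qquad∎$$

### B.3 Proof of Theorem 2

By (6), the event $\Omega^c$ contributes $\lesssim1/n$ to the expected excess risk. We therefore work on $\Omega$, where
$$\langle E,\Delta\rangle=\langle E_1,\Delta\rangle+2\langle Y,V^{1/2}\Delta\rangle .$$

*Part (i).* Here $s=s_*$ and $\gamma=0$. The first inequality in (7) proves the claim about the minimum in (2).

By (4), $V\preceq2(G+U)$. We use the corresponding factorization (Douglas, 1966). Let
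$$L_G=V^{1/2}(G+U)^{-1}G^{1/2},\qquad L_U=V^{1/2}(G+U)^{-1}U^{1/2}.$$
These operators are deterministic, and $L_GL_G^\top+L_UL_U^\top=V^{1/2}(G+U)^{-1}V^{1/2}\preceq2$. Since $GB_*=0$,
$$V^{1/2}\Delta=L_GG^{1/2}\hat B+L_UU^{1/2}\Delta.\tag{11}$$
The Cauchy–Schwarz inequality gives
$$\langle Y,V^{1/2}\Delta\rangle\le\sqrt2\,\langle Y^\top Y,\hat B\rangle^{1/2}\langle G,\hat B\rangle^{1/2}+\|U^{1/2}L_U^\top Y\|_2\,\|\Delta\|_2 .$$
Insert this in Lemma 4, divide by $\sqrt{\mathcal D}$, square, and write $\hat B=B_*+\Delta$. We obtain
$$\mathcal D\lesssim Z+\|Y\|^2\|\Delta\|_1,\qquad Z=\|E_1\|_2^2+\|U^{1/2}L_U^\top Y\|_2^2+\langle Y^\top Y,B_*\rangle.\tag{12}$$

Taking trace norms in (11) gives
$$s\|\Delta\|_1^2\le\|V^{1/2}\Delta\|_1^2\le2(\operatorname{Tr}\hat B+\operatorname{Tr}U)\,\mathcal D\le2(\|\Delta\|_1+7\tau)\,\mathcal D .$$
Hence $\|\Delta\|_1\lesssim\mathcal D/s+\sqrt{\tau\mathcal D/s}$. Substitute this in (12). Since $\|Y\|^2\lesssim c_0s$, for small $c_0$ the terms in $\mathcal D$ can be absorbed, leaving
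$$\mathcal D\lesssim Z+\tau\|Y\|^4/s .$$
Lemma 5, with $\operatorname{Tr}U+\operatorname{Tr}B_*\le7\tau$, now gives
$$\mathbb E[\mathcal D\mathbf 1_\Omega]\lesssim\frac{\tau^2}n+\frac{\tau d}{nm}+\tau v .$$
Finally, $\tau v=\Gamma k_*^2/(nm^2)$.

*Part (ii).* Here $\gamma=s$. If $s\ge1$, then $\hat M-\gamma\hat C\preceq0$, so $\hat B=0$. The excess risk is then at most $4\tau\lesssim\ell^3\rho$.

If $s<1$, apply the same factorization to the three summands in $V\preceq2(G+M+s)$. It gives
$$\sqrt s\,\|V^{1/2}\Delta\|_1\lesssim\sqrt{s\operatorname{Tr}\hat B\,\langle G,\hat B\rangle}+\sqrt{s\tau}\,\|\Delta\|_2+s\|\Delta\|_1\lesssim\mathcal D+s\operatorname{Tr}\hat B+s\tau .$$
Thus $\langle Y,V^{1/2}\Delta\rangle\lesssim\sqrt{c_0}\,(\mathcal D+s\operatorname{Tr}\hat B+s\tau)$. For small $c_0$, Lemma 4 gives $\mathcal D\lesssim\|E_1\|_2^2+s\tau$. By Lemma 5(a) and (7), the expected excess risk is $\lesssim s\tau\lesssim\min\{\tau,\ell^3\rho\}$. ∎

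## C Lower bound on the excess risk

For laws on a finite set, define
$$\mathsf h^2(\mathsf P,\mathsf Q)=\sum\big(\sqrt{\mathsf P}-\sqrt{\mathsf Q}\big)^2,\qquad\delta(\mathsf P,\mathsf Q)=\frac12\sum\frac{(\mathsf P-\mathsf Q)^2}{\mathsf P+\mathsf Q}\le1 .$$
Then $\mathrm{TV}\le\mathsf h$ and $\mathsf h^2/2\le\delta\le\mathsf h^2$, and $\mathsf h^2$ is subadditive on products.

We use Assouad's lemma in the following form. Suppose that changing any one unknown sign moves the law of the data by at most $1/2$ in total variation. Then, under the uniform prior, every estimator gets at least a quarter of the signs wrong in expectation.

### C.1 Proof of Proposition 2

*A good representation reveals the signs.* In this appendix, set $B=(\kappa^2/p)\Theta^\top\Theta$. The loss is $\|B\|_2^2-2\langle T-w,B\rangle$, where $T=p\,\mathbb E[\xi\xi'^\top]$. The matrix $T$ is block diagonal, and its block $c$ is that of $\mathbb E[XX^\top\mid c]/(2q)$. Let $A_+$ and $A_-$ be the positive and negative parts of $T-w$. Then
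$$\mathcal E=\|B-A_+\|_2^2+2\langle B,A_-\rangle\ge\|B-A_+\|_2^2 .$$

Let $g_{ci}$ be the unit-norm indicator of anchor group $i$ in block $c$, and let $\Pi$ project onto the span of these vectors. Let $e_{ca}$ be the basis vector of a free coordinate. Expanding the sine in complex exponentials gives
$$\mathbb E\Big[\epsilon_i\sin\Big(\eta\sum_jS_{caj}\epsilon_j\Big)\Big]=S_{cai}\sin\eta\,\cos^{r-1}\eta .$$
It follows that
$$Tg_{ci}=\frac1{2r}\,g_{ci}+\zeta\sum_aS_{cai}\,e_{ca},\qquad\zeta=\frac{\sin\eta\,\cos^{r-1}\eta}{4\sqrt{qr}}\ge\frac\eta{16\sqrt{qr}} .$$
In particular, $T\Pi=\frac1{2r}\Pi+(I-\Pi)T\Pi$. Multiplying by $A_-$, which commutes with $T$, gives
$$\Big(\frac1{2r}-T\Big)A_-\Pi=-A_-(I-\Pi)T\Pi .$$
We have $\|A_-\|\le w$, and $T\preceq w$ on the range of $A_-$. Therefore
$$\|A_-\Pi\|_2\le\frac w{1/(2r)-w}\,\|(I-\Pi)T\Pi\|_2\le\frac14\,\zeta\sqrt{bqr}.$$

Estimate $S_{cai}$ by the sign of $e_{ca}^\top Bg_{ci}$, and let $N_{\rm err}$ count the errors. Since $e_{ca}^\top A_+g_{ci}=\zeta S_{cai}+e_{ca}^\top A_-g_{ci}$,
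$$\zeta^2N_{\rm err}\le2\|B-A_+\|_2^2+2\|A_-\Pi\|_2^2\le2\mathcal E+\tfrac18\zeta^2bqr.\tag{13}$$

*The signs are hard to learn.* Consider two arrays that differ only in $S_{cai}$, and a single input. Reveal its block, the positions of its views, and all $\epsilon_j$ with $j\ne i$. These variables have the same law under both arrays. If the block is not $c$, the observed bits also have the same conditional law.

Suppose the block is $c$. Given $\epsilon_i$, the observed bits split into two independent parts. The first is the bit at the free coordinate $a$, if it is observed. Its law has the form $\mathsf P_{S_{cai}\epsilon_i}$. The second consists of all other observed bits. Its law $\mathsf Q_{\epsilon_i}$ does not depend on $S_{cai}$. The two laws to distinguish are thus
$$\tfrac12(\mathsf P_+\otimes\mathsf Q_++\mathsf P_-\otimes\mathsf Q_-)\qquad\text{and}\qquad\tfrac12(\mathsf P_-\otimes\mathsf Q_++\mathsf P_+\otimes\mathsf Q_-).$$
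Their difference is $\frac12(\mathsf P_+-\mathsf P_-)\otimes(\mathsf Q_+-\mathsf Q_-)$, and their sum is $\frac12(\mathsf P_++\mathsf P_-)\otimes(\mathsf Q_++\mathsf Q_-)$. Their divergence $\delta$ is therefore exactly
$$\delta(\mathsf P_+,\mathsf P_-)\cdot\delta(\mathsf Q_+,\mathsf Q_-).$$
This is the product rule for $\chi^2$-information along a path, as used by Abbe and Boix-Adserà (2020).

The mean of a free bit lies in $[-\frac12,\frac12]$, and changing $\epsilon_i$ moves it by at most $\eta$. Each observed free coordinate thus contributes at most $\eta^2/2$ to $\mathsf h^2$. Hence
$$\delta(\mathsf P_+,\mathsf P_-)\le\eta^2\,\mathbf 1_{a\text{ seen}},\qquad\delta(\mathsf Q_+,\mathsf Q_-)\le\min\Big\{1,\ \mathbf 1_{\text{group }i\text{ seen}}+\frac m{2r}\Big\}.$$
Coordinate $a$ is seen with probability at most $m/(2q)$. Both $a$ and group $i$ are seen with probability at most $m^2/(4qr)$. Averaging over the revealed variables bounds the divergence for one input by
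$$\delta_1=\frac{\eta^2}b\min\Big\{1,\frac mq,\frac{m^2}{qr}\Big\}=\frac{\eta^2}b\min\Big\{1,\frac mq\Big\}\min\Big\{1,\frac mr\Big\}.$$
For $n$ inputs, $\mathrm{TV}^2\le2n\delta_1$. This is at most $1/4$ when
$$\eta^2=\min\Big\{\frac1r,\ \frac b{8n}\max\Big(1,\frac qm\Big)\max\Big(1,\frac rm\Big)\Big\}.$$
Assouad's lemma gives $\mathbb EN_{\rm err}\ge bqr/4$. By (13), $\mathbb E\,\mathcal E\ge\zeta^2bqr/16\ge b\eta^2/4096$. ∎

### C.2 Proof of Theorem 1

Write $\lfloor x\rfloor_2$ for the largest power of two not exceeding $x\ge1$. For $s\in[s_*,1]$, choose
$$b=\Big\lfloor\min\Big\{\tau,\frac d{20}\Big\}\Big\rfloor_2,\qquad r=\Big\lfloor\min\Big\{\frac1s,\Big(\frac d{20b}\Big)^{\frac1{1+\alpha}}\Big\}\Big\rfloor_2,\qquad q=\Big\lfloor\frac d{20\,b\,r^\alpha}\Big\rfloor_2 .$$
Then $r\le q$, $b\asymp\tau$, $r\asymp1/s$ and $q\asymp ds^\alpha/\tau$. Choose $\kappa$ so that $w=1/(10r)$, and note that $pw^{-\alpha}\le20bqr^\alpha\le d$.

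For every $S$, a view is uniform on the $2p$ signed basis vectors. So $\Sigma=\kappa^2I/p$, and
$$\varphi^\top(\Sigma+\lambda/t)^{-1}\varphi=\frac p{1+w/t}\le p\,(t/w)^\alpha\le dt^\alpha .$$
Also $\mathbb E[\varphi\varphi^\top\mid X]\preceq b\Sigma$ and $\kappa^2/\lambda=p/w\le dw^{\alpha-1}\le d^{2-\alpha}$. The example therefore belongs to the class, and Proposition 2 bounds the minimax risk below by a constant times
$$\min\Big\{\tau s,\ \frac1n\Big(\tau+\frac{ds^\alpha}m\Big)\Big(\tau+\frac\tau{sm}\Big)\Big\}.$$

At $s=1$, this is at least $\min\{\tau,\ \tau^2/n+\tau d/(nm)\}$.

Next, put $x=(d/(nm^2))^{1/(2-\alpha)}$. For every $s$, the bound is at least $\tau s\min\{1,(x/s)^{2-\alpha}\}$. At the point of $[s_*,1]$ nearest to $x$, it is at least $\min\{\tau,\ \tau x,\ k_*^2/(nm^2)\}$.

The larger of these two bounds is at least $\frac12\min\{\tau,\rho\}$. ∎

**Remark 6** (A fixed kernel). Let $0<\alpha<1$, and let views be uniform on $[0,1)$. Consider the kernel with eigenvalue $\lambda(d/(a_\alpha2^j))^{1/\alpha}$ on the Haar wavelets of level $j$. Summing two geometric series verifies Assumption 1 for a large enough constant $a_\alpha$. This kernel does not depend on $n$, $m$ or $\tau$.

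Run the construction with $d/a_\alpha$ and $\tau/2$ in place of $d$ and $\tau$. Identify the $p$ coordinates with the dyadic cells of level $\log_2p$, and encode a signed coordinate by a uniform point in the left or right half of its cell. The conditional density of a view is at most $2b\le\tau$.

On that wavelet level, $\lambda K^{-1}$ is a scalar $w\le1/(10r)$. The level is also invariant under $T$. Indeed, the conditional means of its wavelets are odd in $X$, those of the other wavelets depend only on the block, and $X$ is symmetric given its block. Compressing $B-(T_\lambda)_+$ to this level reduces to the proof above. So for $\tau\ge2$ and $d\ge20a_\alpha$, the lower bound holds for this kernel, with a constant depending on $\alpha$.

## D Remaining proofs

### D.1 Proof of Theorem 3

*Upper bound.* In Appendix A, replace $M$ by $(1-\beta)C+\beta M$, and $\hat M$ by $(1-\beta)\hat C+\beta\hat M$. We still have $\|B_*\|\le1$, and now $\operatorname{Tr}B_*\le4d$. Lemma 4 with $\gamma=0$ and the bound (6) hold with the same proofs. Thus $\mathcal E\lesssim\|E\|_2^2$ whenever $\|\hat C-C\|\le1/4$. By the first step of Lemma 5, this event fails with probability $\lesssim e^{-4\ell}$.

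On this event, $\|E\|_2\lesssim\|\hat C-C\|_2+\|\hat M-M\|_2$, with the original $M$ and $\hat M$. By (8), $\mathbb E\|\hat C-C\|_2^2\le d(\tau+d/m)/n$. The computation of the first-order terms and (9) with $P_j=I$ give $\mathbb E\|\hat M-M\|_2^2\lesssim(\tau+d/m)^2/n$. Since $\tau+d/m\le2d$, the upper bound follows.

*Lower bound.* Let $w=(1-\beta)/8$, $p=\lfloor wd/2\rfloor_2\ge2$, $\kappa^2=\lambda p/w$ and $\varphi(\xi)=\kappa\xi$. Views are $\pm e_a$, each with a fresh uniform sign. Coordinate $a$ has marginal probability $\pi_a/p$, with $\pi_a\in[\frac12,\frac32]$. Then $\kappa^2/\lambda\le d$, and Assumption 1 holds because $p/(\frac12+w/t)\le dt^\alpha$.

With $B=(\kappa^2/p)\Theta^\top\Theta$, the loss is
$$\sum_{a,a'}\pi_a\pi_{a'}B_{aa'}^2-2\sum_a\big((1-\beta)\pi_a-w\big)B_{aa}.$$
Hence $\mathcal E\ge\frac14\sum_a(B_{aa}-g(\pi_a))^2$, where $g(\pi)=(1-\beta)/\pi-w/\pi^2$. On $[\frac12,\frac32]$, the function $g$ is positive and $g'\le-\frac29(1-\beta)$.

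Split the coordinates into $b\ge2$ equal blocks, with $b$ a power of two, and pair the blocks. In each pair, an unknown sign decides which block has $\pi=1+\eta$ and which has $\pi=1-\eta$. Suppose that the data depend on these signs only through $N_0$ independent block labels. Changing one sign then gives $\mathsf h^2\le4N_0\eta^2/b$.

Take $\eta^2=\min\{1/4,\ b/(16N_0)\}$, and decode each sign by least squares from the diagonal of $B$. Each error costs $\gtrsim_\beta p\eta^2/b$ in excess risk. Assouad's lemma gives
$$\mathbb E\,\mathcal E\gtrsim_\beta p\min\{1,\ b/N_0\}.$$

First, draw the views independently of the input, with $b=p$ and $N_0=nm$. Assumption 2 is immediate, and the bound is of order $d^2/(nm)$.

Second, let the input be the block label, and draw the views uniformly within that block. Take $b=\lfloor\min\{\tau/2,p\}\rfloor_2$ and $N_0=n$. Then $\mathbb E[\varphi\varphi^\top\mid X]\preceq2b\Sigma\preceq\tau\Sigma$, and the bound is of order $\tau d/n$. ∎

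### D.2 Proof of Theorem 4

An input consists of a uniform class $c\in\{1,2\}$, a uniform sign, and a flag that is on with probability $\theta_c$. A view is $\pm e_c$. It carries the sign of the input if the flag is on, and a fresh uniform sign otherwise. Let $\varphi(\xi)=\kappa\xi$. The two distributions are given by
$$(\theta_1,\theta_2)=\big(\tfrac12\pm\eta,\ \tfrac12\mp\eta\big),\qquad\eta=(32n)^{-1/2}.$$

With $B=(\kappa^2/2)\Theta^\top\Theta$, the loss is $\|B\|_2^2-2\langle A,B\rangle$, where $A=\operatorname{diag}(\frac14\pm\eta,\ \frac14\mp\eta)$. If $B$ is a multiple of $xx^\top$ for a unit vector $x$, its loss is at least $-(x^\top Ax)^2$. The best loss at width one is $-(\frac14+\eta)^2$. So the two excess risks are at least $\eta x_2^2/2$ and $\eta x_1^2/2$, and their sum is at least $\eta/2$.

The two laws of the $n$ inputs satisfy $\mathsf h^2\le8n\eta^2=1/4$. The laws of the views are therefore within $1/2$ in total variation. The two expected excess risks sum to at least $\eta/4$, so one of them is at least $\eta/8\ge1/(46\sqrt n)$. ∎
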